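# A Short Proof of the Maximum Principle for a Damped Hyperbolic Equation with Integral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a damped linear hyperbolic equation in one space dimension with several bounded controls and finitely many integral equality and inequality constraints. The integrands are continuous, and continuously differentiable in the state. Assuming, as Kucuk and Yildirim do, that every admissible control has a strong solution, we give a short proof of their maximum principle, with the adjoint problem in weak form. If no multiplier existed, the constraint residual could be reduced by a fixed factor again and again, and the limit would be a feasible control of lower cost. The proof uses no needle variation, energy estimate, separation theorem, fixed point theorem, or variational principle. The principle is also sufficient when the cost multiplier is nonzero and the integrands satisfy separation and convexity conditions.

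## 1. Introduction

Vibrating beams and similar structures are described by hyperbolic equations, and the forces used to control them are limited both pointwise and through integral quantities such as effort or final energy. The basic optimality condition for such problems is the maximum principle, which Pontryagin and his collaborators established for ordinary differential equations [1]. Barnes [2] and Sadek [3] obtained it for distributed systems with integral constraints. Kucuk and Yildirim [4] treated a damped equation of order at most four in space, with several controls and nonhomogeneous boundary data.

The main difficulty is that a perturbed control must satisfy the equality constraints exactly. Three ways of dealing with it are well known.

The first, followed in [2, 4], uses packets of needle variations at regular points and the derived set theorem of Hestenes [5]. That theorem rests on convex separation and on an existence theorem for nonlinear equations.

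The second applies the finite-dimensional multiplier rule to the widths of the needles. It gives the short proofs of Korytowski [6] and of Dmitruk and Osmolovskii [7] for ordinary differential equations. The proof in [7] is written for piecewise continuous controls, and Remark 4 there explains why measurable controls require more.

The third applies Ekeland's principle [8] to a penalized problem. Combined with diffuse perturbations, it is the simplest method known to us at the present level of generality, and it is the closest to ours; see Li and Yong [9], Casas [10], McAsey and Mou [11], and the exposition of Bourdin [12]. One constructs a family of almost optimal controls, differentiates the penalty at each of them, and passes to the limit in the approximate multipliers and the linearized states.

In the present paper, under the solvability assumption of [4], these steps are replaced by one explicit iteration. Suppose that no vector is a multiplier. Then, in particular, the current constraint residual is not one, so some control moves the functionals in its direction. Mixing in a little of that control shortens the residual by a fixed factor, as one sees by expanding a square. A geometric series finishes the proof. The problem is linearized only at the optimal control, and no lemma of [4] is used.

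The ingredients have precedents. Diffuse perturbations, the metric on controls, and the use of a normalized residual as a trial multiplier come from [8–12]. Repeated correction of a residual is the idea behind the Lyusternik–Graves theorem [13], and the estimate of the square is familiar from relaxation and perceptron methods. A Newton-type iteration on needle widths occurs in a proof by Magaril-Il'yaev, described in [7]. Our contribution is to run the iteration directly on the controls, so that no multiplier rule or covering theorem has to be proved or quoted.

## 2. Mathematical Formulation of the Problem

Let $\Omega=(0,\ell)\times(0,T)$. The displacement $w$ satisfies

$$
Lw:=\mu(x)w_{tt}+N[w]+M[w_t]=E(x,t)+\sum_{k=1}^K f_k(x,t)\quad\text{in }\Omega, \tag{1}
$$

where $\mu>0$, $N=\sum_{j=0}^4n_j(x)\partial_x^j$, $M=\sum_{j=0}^4m_j(x)\partial_x^j$, and the coefficients are continuous. There are finitely many boundary conditions, each of the form

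$$
a(t)\,\partial_x^jw(x_0,t)=b(t),\qquad x_0\in\{0,\ell\},\quad 0\le j\le3, \tag{2}
$$

with $a$ and $b$ continuous. The initial conditions are

$$
w(x,0)=w_0(x),\qquad w_t(x,0)=w_1(x). \tag{3}
$$

Put $U=\prod_{k=1}^K[-M_k,M_k]$ with $0<M_k<\infty$, and write $\sigma(u)=u_1+\dots+u_K$. The admissible set $U_{\rm ad}$ consists of all measurable maps $f:\Omega\to U$.

Let $W$ be the Hilbert space of functions $w$ for which $\partial_x^jw$, $\partial_x^jw_t$ $(0\le j\le4)$, and $w_{tt}$ belong to $L^2(\Omega)$. Let $W_0$ be the closed subspace on which (2) and (3) hold with zero right-hand sides. We make the following assumption.

**(A)** For each $f\in U_{\rm ad}$, problem (1)–(3) has a unique solution $w_f\in W$.

This is the setting of [4]: membership in $W$ is its assumption (A1), and solvability is taken there as known. Uniqueness makes the cost a function of the control, and Remark 7 shows that it can be dropped. We need neither symmetry nor positivity of $M$ and $N$ beyond what may be required for (A) to hold.

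## 3. Formulation of the Control Problem

For $i=0,\dots,r$, define

$$
J_i(f)=\int_0^\ell h_i\big(x,w_f(x,T),(w_f)_t(x,T)\big)\,dx+\int_\Omega G_i(x,t,w_f,f). \tag{4}
$$

The functions $h_i$ and $G_i$, and their first derivatives in $w$ and $w_t$, are continuous on $[0,\ell]\times\mathbb R^2$ and $\overline\Omega\times\mathbb R\times U$, respectively. No growth condition is imposed, and no convexity or differentiability in the control is assumed. The problem is to minimize $J_0$ over $U_{\rm ad}$ subject to

$$
J_i(f)\le c_i\quad(1\le i\le m),\qquad J_i(f)=c_i\quad(m<i\le r). \tag{5}
$$

A control satisfying (5) is called feasible. Listing the constraints (9a)–(9d) of [4], for all $k$, in one sequence gives a problem of this form.

We write $J,G,h$ for the vectors with components $J_i,G_i,h_i$. To treat the terminal and running terms together, set

$$
Yw(x,t)=\big(w(x,t),\,w(x,T),\,w_t(x,T)\big),\qquad y_f=Yw_f,
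$$

$$
\Phi(x,t,y,u)=G(x,t,y_1,u)+T^{-1}h(x,y_2,y_3).
$$

Suppressing the arguments $(x,t)$, we then have

$$
J(f)=\int_\Omega\Phi(y_f,f). \tag{6}
$$

The distance $d(f,g)$ between two controls is the measure of $\{f\ne g\}$ divided by $|\Omega|$.

## 4. Necessary and Sufficient Conditions for Optimality

Fix a feasible control $f^\circ$, and put $w^\circ=w_{f^\circ}$ and $y^\circ=y_{f^\circ}$. We consider vectors $\lambda\in\mathbb R^{r+1}$ with

$$
\lambda_i\le0\quad(0\le i\le m),\qquad \lambda_i\big(J_i(f^\circ)-c_i\big)=0\quad(1\le i\le m). \tag{7}
$$

The adjoint problem associated with $\lambda$ is

$$
\begin{gathered}
\mu v_{tt}+N^*[v]-M^*[v_t]=\lambda\cdot G_w\quad\text{in }\Omega,\\
\mu v=\lambda\cdot h_{w_t},\qquad \mu v_t-M^*[v]=-\lambda\cdot h_w\quad\text{at }t=T,
\end{gathered} \tag{8}
$$

with the adjoint homogeneous boundary conditions. Stars denote formal adjoints, and the derivatives of $G$ and $h$ are evaluated along $(w^\circ,f^\circ)$. Since the coefficients are only continuous, we read (8) in the usual weak sense: $v\in L^1(\Omega)$ and

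$$
\int_\Omega v\,Lz=\int_\Omega\lambda\cdot\Phi_y(y^\circ,f^\circ)\,Yz\qquad\text{for all }z\in W_0\text{ with }Lz\in L^\infty(\Omega). \tag{9}
$$

Indeed, for smooth $v$ and smooth coefficients, integration by parts gives

$$
\int_\Omega v\,Lz=\int_\Omega z\big(\mu v_{tt}+N^*[v]-M^*[v_t]\big)+\int_0^\ell\Big[\mu vz_t-\big(\mu v_t-M^*[v]\big)z\Big]_{t=T}dx,
$$

because the adjoint boundary conditions are those that cancel the terms at $x=0,\ell$. A classical solution of (8) therefore satisfies (9), and by Lemma 2 below it is the only solution of (9).

The Hamiltonian is

$$
\mathcal H(x,t,u)=v(x,t)\,\sigma(u)+\lambda\cdot G\big(x,t,w^\circ(x,t),u\big), \tag{10}
$$

and the first variation of $J$ toward $g\in U_{\rm ad}$ is the vector

$$
D(g)=\int_\Omega\Big[\Phi(y^\circ,g)-\Phi(y^\circ,f^\circ)+\Phi_y(y^\circ,f^\circ)(y_g-y^\circ)\Big]. \tag{11}
$$

The first two lemmas are routine facts about the linear equation. The third describes the only perturbation that we use.

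**Lemma 1.** *Assume (A). For each $\varphi\in L^\infty(\Omega)$ there is a unique $S\varphi\in W_0$ with $LS\varphi=\varphi$, and $YS:L^\infty(\Omega)\to C(\overline\Omega;\mathbb R^3)$ is bounded. If $\varphi_n$ is bounded in $L^\infty$ and converges to $\varphi$ weakly in $L^2$, then $YS\varphi_n\to YS\varphi$ uniformly.*

*Proof.* Every bounded $\varphi$ is a multiple of $\sigma(f)-\sigma(0)$ for some $f\in U_{\rm ad}$, so existence and uniqueness follow from (A).

The subspace $\{(\varphi,z):Lz=\varphi\}$ of $L^2\times W_0$ is closed, since norm convergence gives almost everywhere convergence of the derivatives along a subsequence. By the closed graph theorem, $S:L^\infty\to W$ is bounded. The same subspace is weakly closed, so $S\varphi$ is the only weak cluster point of the bounded sequence $S\varphi_n$. Thus $S\varphi_n\rightharpoonup S\varphi$ in $W$.

It remains to see that $Y:W\to C(\overline\Omega;\mathbb R^3)$ is compact. We use the standard continuous embeddings

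$$
H^1(0,T;H^1)\subset C^{1/2}(\overline\Omega),\qquad L^2(0,T;H^2)\cap H^1(0,T;L^2)\subset C([0,T];H^1),
$$

where the spatial spaces are taken on $(0,\ell)$; see [14, §§5.6 and 5.9.2]. Apply the first to $w$ and the second to $w_t$. Since $H^1(0,\ell)\subset C^{1/2}[0,\ell]$, the map $Y$ is bounded from $W$ into $C^{1/2}(\overline\Omega;\mathbb R^3)$. The Arzelà–Ascoli theorem gives compactness. $\square$

We have $y_g-y_f=YS(\sigma(g)-\sigma(f))$. Hence all $y_f$ take values in one closed ball of $\mathbb R^3$. For $y$ in this ball, $\Phi$ and $\Phi_y$ are bounded and uniformly continuous. It follows that $D$ is bounded, and that $f\mapsto y_f$ (in the uniform norm) and $f\mapsto J(f)$ are continuous with respect to $d$.

**Lemma 2.** *Assume (A). For each $\lambda$, equation (9) has a unique solution $v\in L^1(\Omega)$, and*

$$
\lambda\cdot D(g)=\int_\Omega\big[\mathcal H(g)-\mathcal H(f^\circ)\big]\qquad(g\in U_{\rm ad}). \tag{12}
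$$

*Proof.* Let $P(\varphi)$ be the right-hand side of (9) with $z=S\varphi$. The set function $A\mapsto P(\mathbf 1_A)$ vanishes on null sets and is countably additive by Lemma 1. By the Radon–Nikodym theorem it has a unique density $v\in L^1$. The identity $P(\varphi)=\int_\Omega v\varphi$ extends from simple functions to $L^\infty$ by uniform approximation, and this is (9). Taking $z=w_g-w^\circ$ gives (12). $\square$

**Lemma 3.** *Assume (A). For each $\eta>0$ there is $\delta\in(0,1)$ with the following property. If $f,g\in U_{\rm ad}$, $d(f,f^\circ)\le\delta$, and $0<\rho\le\delta$, then some $f'\in U_{\rm ad}$ satisfies*

$$
d(f',f)\le\rho,\qquad |J(f')-J(f)-\rho D(g)|\le\eta\rho. \tag{13}
$$

*Proof.* Divide $(0,T)$ into $n$ equal intervals. Let $\chi_n(t)$ equal $1$ on the first fraction $\rho$ of each interval and $0$ elsewhere. Then $\int_\Omega\chi_n\psi\to\rho\int_\Omega\psi$ for all $\psi\in L^1(\Omega)$. This holds for $\psi\in C(\overline\Omega)$ by uniform continuity, and in general by density.

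Put $f^{(n)}=f+\chi_n(g-f)$, so that $d(f^{(n)},f)\le\rho$. By Lemma 1, $y_{f^{(n)}}$ converges uniformly to $y^\rho$, where $y^s=y_f+s(y_g-y_f)$. Since $\chi_n$ takes only the values $0$ and $1$,

$$
\Phi(y^\rho,f^{(n)})=\Phi(y^\rho,f)+\chi_n\big[\Phi(y^\rho,g)-\Phi(y^\rho,f)\big].
$$

Therefore, by (6),

$$
\lim_{n\to\infty}\frac{J(f^{(n)})-J(f)}{\rho}
=\int_\Omega\Big[\Phi(y^\rho,g)-\Phi(y^\rho,f)+\int_0^1\Phi_y(y^{s\rho},f)(y_g-y_f)\,ds\Big]. \tag{14}
$$

Compare this with (11). As $\delta\to0$, the functions $y^{s\rho}$, $0\le s\le1$, tend uniformly to $y^\circ$, and $f=f^\circ$ outside a set of measure at most $\delta|\Omega|$. By the boundedness and uniform continuity of $\Phi$ and $\Phi_y$, the right-hand side of (14) tends to $D(g)$, uniformly in $f$, $g$, and $\rho$. Choose $\delta$ so that the difference is at most $\eta/2$, and take $f'=f^{(n)}$ with $n$ large. $\square$

**Theorem 4 (maximum principle).** *Assume (A), and let $f^\circ$ be optimal for the problem of Section 3. Then there is $\lambda\ne0$ satisfying (7) such that, with $v$ the solution of (9),*

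$$
\mathcal H\big(x,t,f^\circ(x,t)\big)=\max_{u\in U}\mathcal H(x,t,u)\qquad\text{for almost every }(x,t)\in\Omega. \tag{15}
$$

*Proof.* Let $\Lambda$ be the compact set of unit vectors satisfying (7). We claim that some $\lambda\in\Lambda$ has

$$
\lambda\cdot D(g)\le0\qquad\text{for all }g\in U_{\rm ad}. \tag{16}
$$

Suppose not. Then the increasing open sets $\{\lambda:\lambda\cdot D(g)>2/n\text{ for some }g\}$ cover $\Lambda$. So there is $\eta>0$ such that

$$
\text{every }\lambda\in\Lambda\text{ has }\lambda\cdot D(g)\ge2\eta\text{ for some }g\in U_{\rm ad}. \tag{17}
$$

Take $\delta$ from Lemma 3, small enough that the inequalities in (5) which are strict at $f^\circ$ remain strict when $d(f,f^\circ)\le\delta$. Put $B=\eta+\sup|D|$.

*The residual.* Set $c_0=J_0(f^\circ)-\eta\delta/2$, and let

$$
C=\{a\in\mathbb R^{r+1}:a_i\le c_i\ (0\le i\le m),\ a_i=c_i\ (i>m)\}.
$$

Let $e(f)$ be the vector from $J(f)$ to the nearest point of $C$:

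$$
e_i(f)=\min\{c_i-J_i(f),0\}\quad(0\le i\le m),\qquad e_i(f)=c_i-J_i(f)\quad(i>m).
$$

Since $f^\circ$ is optimal, $e(f)$ never vanishes. Moreover, $e(f)/|e(f)|\in\Lambda$ whenever $d(f,f^\circ)\le\delta$.

*One correction.* Suppose that

$$
d(f,f^\circ)+\frac2\eta|e(f)|\le\delta, \tag{18}
$$

as is the case for $f=f^\circ$. Write $e=e(f)$, and choose $g$ by (17) for $\lambda=e/|e|$. Apply Lemma 3 with $\rho=\eta|e|/B^2$, which is at most $\delta$ by (18). The increment $\Delta=J(f')-J(f)$ satisfies $e\cdot\Delta\ge\eta\rho|e|$ and $|\Delta|\le B\rho$. Since $J(f)+e\in C$,

$$
|e(f')|^2\le|e-\Delta|^2\le|e|^2-2\eta\rho|e|+B^2\rho^2=|e|^2-\eta\rho|e|.
$$

Consequently,

$$
|e(f')|\le|e|-\frac{\eta\rho}{2}=\Big(1-\frac{\eta^2}{2B^2}\Big)|e|. \tag{19}
$$

In passing from $f$ to $f'$, the first term of (18) grows by at most $\rho$ and the second falls by at least $\rho$. So $f'$ satisfies (18) too.

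*The limit.* Repeat the correction, starting from $f^\circ$, to obtain controls $f^1,f^2,\dots$. By (19), the residuals $|e(f^n)|$ decay geometrically. So do the distances $d(f^{n+1},f^n)\le\eta|e(f^n)|/B^2$. Almost every point is therefore modified only finitely often, and $f^n$ converges in $d$ to some $f^\infty\in U_{\rm ad}$. By continuity $e(f^\infty)=0$, a contradiction. This proves (16).

Finally, fix $u\in U$. Let $g=u$ on the set where $\mathcal H(u)>\mathcal H(f^\circ)$, and $g=f^\circ$ elsewhere. By (12) and (16), this set is null. Letting $u$ range over a countable dense subset of $U$ and using the continuity of $\mathcal H$ in $u$, we obtain (15). $\square$

**Theorem 5 (sufficiency).** *Assume (A), and let $G(x,t,w,u)=G^1(x,t,w)+G^2(x,t,u)$. Suppose that a feasible control $f^\circ$ satisfies (15) for some $\lambda$ with (7) and $\lambda_0<0$. If $\lambda\cdot G^1$ is concave in $w$ and $\lambda\cdot h$ is concave in $(w,w_t)$, then $f^\circ$ is optimal.*

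*Proof.* The function $\lambda\cdot\Phi$ is concave in $y$, and $\Phi_y$ does not depend on $u$. For feasible $g$, the tangent inequality, (12), and (15) give

$$
\sum_{i=0}^r\lambda_i\big(J_i(g)-J_i(f^\circ)\big)\le\lambda\cdot D(g)\le0.
$$

By (5) and (7), the terms with $i\ge1$ are nonnegative. Since $\lambda_0<0$, it follows that $J_0(g)\ge J_0(f^\circ)$. $\square$

The remaining remarks are not needed for the proofs above.

*Remark 6 (comparison with the statements in [4]).* Theorem 4 is the necessary condition announced in the abstract of [4] and derived in the proof of its Theorem 6. The Hamiltonian (10) is formula (59) there, and our cost need not split over the controls as in its formula (10). Theorem 5 gives [4, Theorem 7], whose convexity conditions serve to make each term of $\lambda\cdot G^1$ and $\lambda\cdot h$ concave.

Two points in the printed text need correction. First, Theorem 6 of [4] is worded as the implication from (15) to optimality, which is false without convexity. With zero data, no constraints, and $J_0=-\int_\Omega w^2$, the control $f^\circ=0$ has $v=0$ and satisfies (15) with $\lambda_0=-1$. Yet every control with $\sigma(f)\not\equiv0$ costs less. Second, the term $M^*[v]$ in its terminal condition (14b) should be divided by $\mu$, as the integration by parts above shows.

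*Remark 7 (uniqueness is not needed).* Suppose that (A) holds without uniqueness and that $(w^\circ,f^\circ)$ is optimal among all feasible pairs. Let $Z$ be the kernel of $L$ in $W_0$, and let $S$ take values in the orthogonal complement of $Z$.

Replace controls by pairs $(f,\zeta)$ with $\zeta$ in the closed unit ball of $Z$. Give them the state $w^\circ+S(\sigma(f)-\sigma(f^\circ))+\zeta$ and the distance $\max\{d(f,f'),\|\zeta-\zeta'\|/2\}$. In Lemma 3, mix the second components by convex combination with weight $\rho$. The proof of (16) is then unchanged.

Applied to $(f^\circ,\pm\zeta)$, inequality (16) shows that the right-hand side of (9) vanishes on $Z$. Hence the function $v$ constructed in Lemma 2 satisfies (9) for all test functions $z$, and (15) follows as before.

*Remark 8 (finite energy solutions).* For weakly damped systems, (A) may fail, and one uses semigroup solutions. Both theorems remain valid, with $z=S\varphi$ in (9), under the following assumptions in place of (A):

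- The homogeneous problem generates a strongly continuous semigroup $\mathcal T$ on $X=V\times L^2(0,\ell)$, where $V$ embeds continuously in $C[0,\ell]$, and $\inf\mu>0$.
- The states satisfy $(w,w_t)\in C([0,T];X)$, and their differences are given by
$$
(S\varphi,\partial_tS\varphi)(t)=\int_0^t\mathcal T(t-s)\big(0,\varphi(s)/\mu\big)\,ds.
$$
- $h=h^1(x,w)+h^2(x,w_t)$, with $|h^2_{w_t}|\le\text{const}\,(1+|w_t|)$.

To see this, note that Lemma 1 was used only for boundedness, for sequences converging strongly in $L^2$, and for sequences $\chi_n\varphi$. The integral formula gives the first two properties in $C([0,T];X)$. For the third, the functions $s\mapsto\mathbf 1_{s<t}\mathcal T(t-s)(0,\varphi(s)/\mu)$, $0\le t\le T$, form a compact subset of $L^1(0,T;X)$. The uniformly bounded operators $\psi\mapsto\int_0^T(\chi_n-\rho)\psi\,ds$ tend to zero pointwise, and hence uniformly on this subset.

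The only change is thus that $q_f=(w_f)_t(\cdot,T)$ is bounded and converges in $L^2(0,\ell)$ instead of uniformly. It enters $J$ only through $\Psi(q)=\int_0^\ell h^2(x,q)\,dx$, which is continuously differentiable on $L^2$ by the growth condition. Its contribution to (14) is

$$
\int_0^1\Psi'\big(q_f+s\rho(q_g-q_f)\big)(q_g-q_f)\,ds.
$$

This tends to $\Psi'(q_{f^\circ})(q_g-q_{f^\circ})$ uniformly as $\delta\to0$, as Lemma 3 requires.

## 5. Conclusion

Under the solvability assumption (A), the maximum principle of [4] has been derived from one perturbation, (13), and one inequality, (19). Measurable controls, nonconvex integrands, nonhomogeneous boundary data, and equality and inequality constraints are all covered, with no constraint qualification. The regular points, needle packets, energy estimate, and derived sets of [4] are not needed. Neither are Ekeland's principle and the approximate optimality systems used in [9–12]. When the cost multiplier is nonzero and the integrands satisfy the separation and convexity conditions of Theorem 5, the same first variation also proves sufficiency.
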